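# LIMITS ON BEATING CHANCE RELIABLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks on how many concepts a learning algorithm can be relied upon to classify unseen examples better than chance. The counting bound of Dietterich (1989) allows more than half of all concepts, however high the required confidence. We prove that when at most half of the possible examples are seen, rote learning with a default label is asymptotically the most reliable algorithm. No algorithm fails less often on any set of concepts than rote learning does on its best set of the same size. This ceases to be true as soon as more than half of the examples are seen. It follows that if a fraction $\alpha\in(0,1)$ of the examples is seen, the largest fraction of concepts on which chance can be beaten with confidence $1-\delta$ is $\delta^{\min(1,\alpha/(1-\alpha))+o(1)}$ for small $\delta$. We determine this fraction within a factor of 2 for $\alpha\le\frac12$, and exactly when the sample is a vanishing part of the domain.

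## INTRODUCTION

On how many concepts can a learning algorithm be trusted to do better than guessing? Does it take a clever algorithm to reach that number? We study these questions for concepts over Boolean $n$-tuples, with $n$ large.

Dietterich (1989) says that an algorithm *frequently approximately correctly* (FAC) learns a concept if its error is at most $\epsilon$ on a fraction $1-\delta$ of the training sets. He bounds the number of such concepts by counting the algorithm's successes and supposing that they are shared among concepts without waste. Almuallim and Dietterich (1992) extend the bound and design algorithms that approach it. Schaffer (1994) and Wolpert (1996) show that, averaged over all concepts, every algorithm performs at chance on unseen examples.

Counting and averaging fix the total number of successes. They leave open whether an algorithm could beat chance almost always on one half of the concepts and almost never on the other half. Our question is how unevenly the successes can be distributed. It is the natural large version of Dietterich's experiment, in which four of eight examples are seen, $\delta=\frac1{10}$, and a consistent algorithm succeeds exactly when it gets a strict majority of the other four right. When that experiment is scaled up, the counting bound permits $\frac59$ of all concepts to be learned. We show that the true fraction is between $\frac1{10}$ and $\frac15$.

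We first analyze two very simple algorithms. We then prove a bound for all algorithms, which the simpler of the two attains whenever at most half of the examples are seen. Finally, we solve the problem for small samples, where we can also require a margin over chance.

## NOTATION

Let $U$ be the set of Boolean $n$-tuples, numbered from $1$ to $N=2^n$. A *concept* is a vector $h\in\{-1,+1\}^N$. The *density* of a set $H$ of concepts is $|H|/2^N$.

An algorithm $A$ receives a uniformly random $m$-element set $S\subset U$, together with the labels of $h$ on $S$, and returns a guess $\hat h\in\{-1,+1\}^N$. It may be randomized. Its *score* is
$$Z=\sum_{i\notin S}h_i\hat h_i .$$
The algorithm *wins* if $Z>0$ and *loses* otherwise. If $h$ is uniformly random, then $Z$ is a sum of $N-m$ independent fair signs, whatever the algorithm.

Let $\ell_A(h)$ be the probability that $A$ loses on $h$, and put
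$$L_A(H)=2^{-N}\sum_{h\in H}\ell_A(h),\qquad F^*(\delta)=\max_A\;2^{-N}\,\bigl|\{h:\ell_A(h)\le\delta\}\bigr| .$$
Any guess can be made consistent with the sample without changing its score. Hence $F^*(\delta)$ is exactly the largest fraction of concepts that can be FAC-learned with
$$\epsilon=\frac1N\left\lfloor\frac{N-m-1}{2}\right\rfloor .$$

All limits are taken as $n\to\infty$ with $m/N\to\alpha<1$ and with $\delta$ fixed. We write $\beta=1-\alpha$. Terms written $o(1)$ are uniform over algorithms and sets of concepts. Statements about small $\delta$ refer to the resulting limits. Dietterich's Theorem 1 now reads
$$F^*(\delta)\le\frac{1}{2(1-\delta)}+o(1).$$
For $\delta>\frac12$, coin flipping learns every concept, so we assume $0<\delta<\frac12$.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. A real function $f$ of concepts has a Fourier expansion $f(h)=\sum_{I\subseteq U}f_I\prod_{i\in I}h_i$. Its mean square over all concepts is $\|f\|^2=\sum_I f_I^2$.

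## TWO SIMPLE ALGORITHMS

Suppose $0<\alpha<1$. Measure the imbalance of the concept and of the sample by
$$g=\frac1{\sqrt N}\sum_{i\in U}h_i,\qquad a=\frac1{\sqrt N}\sum_{i\in S}h_i .$$
Over all concepts, $g$ is asymptotically standard normal. For a given concept, the central limit theorem for the hypergeometric distribution gives
$$\Pr(a\le x)=\Phi\!\left(\frac{x-\alpha g}{\sqrt{\alpha\beta}}\right)+o(1),\tag{1}$$
uniformly in $x$ and over concepts with $g$ in any bounded interval. Both of our algorithms memorize the sample. They differ on the unseen examples.

**ROTE:** label every unseen example negative.

**HEDGE:** fix a threshold $c>0$. If $|a|>c$, give every unseen example the label that is *less* common in the sample. Otherwise label the unseen examples by independent coin flips. (That the sample majority misleads on balanced concepts is familiar from Schaffer, 1994.)

ROTE loses exactly when $a\le g$. By (1),
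$$\ell_{\rm ROTE}(h)=\Phi\bigl(g\sqrt{\beta/\alpha}\bigr)+o(1)\tag{2}$$
for bounded $g$. The fraction of concepts it learns therefore tends to
$$r(\alpha,\delta)=\Phi\bigl(\sqrt{\alpha/\beta}\;\Phi^{-1}(\delta)\bigr).\tag{3}$$
For small $\delta$, this is $\delta^{\alpha/\beta+o(1)}$.

For HEDGE, consider a concept with $|g|\le c$. If $|a|>c$, then $g-a$ and $a$ have opposite signs, and HEDGE wins. Otherwise it loses with probability $\frac12+o(1)$. A normal distribution of given variance puts the most mass on $[-c,c]$ when its mean is zero, so (1) gives
$$\ell_{\rm HEDGE}(h)\le\Phi\bigl(c/\sqrt{\alpha\beta}\bigr)-\tfrac12+o(1).$$
Thus, for any $c<\sqrt{\alpha\beta}\,\Phi^{-1}(\frac12+\delta)$ and large $n$, HEDGE learns every concept with $|g|\le c$. Consequently
$$\liminf F^*(\delta)\;\ge\;2\,\Phi\bigl(\sqrt{\alpha\beta}\;\Phi^{-1}(\tfrac12+\delta)\bigr)-1\;\ge\;2\sqrt{\alpha\beta}\;\delta .\tag{4}$$
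The last step uses the concavity of $\Phi$ on $[0,\infty)$.

Randomization is inessential here. Fix the coin flips in advance, independently for each labeled training set. Since $\binom Nm/N\to\infty$, Hoeffding's inequality and a union bound over the $2^N$ concepts show that some such choice changes every loss probability by only $o(1)$.

Table 1 compares these algorithms with the upper bounds proved below.

**Table 1:** Limiting fraction of concepts on which chance is beaten with confidence $\frac9{10}$.

| | $\alpha=0$ | $\alpha=\frac14$ | $\alpha=\frac12$ | $\alpha=\frac34$ |
|---|---|---|---|---|
| ROTE | .500 | .230 | .100 | .013 |
| HEDGE (lower bound) | – | .087 | .101 | .087 |
| Upper bound, Theorems 2 and 3 | .500 | .459 | .200 | .200 |
| Counting bound | .556 | .556 | .556 | .556 |

## AN UPPER BOUND

Given a concept and a training set, reverse the label of every unseen example. Call the result the *twin* of the concept. An algorithm makes the same guess for both and receives opposite scores, so it loses on at least one. This pairing is a standard way to prove the conservation law.

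The pairing also constrains individual sets of concepts. An algorithm can be reliable on $H$ only if twins seldom both belong to $H$. If each example is seen independently with probability $\frac12$, twins are independent, and the algorithm in effect runs a round-robin tournament among concepts. Any $k$ players in a tournament suffer at least $\binom k2$ losses (Landau, 1953).

When $\alpha<\frac12$, twins are negatively correlated and easier to separate. For example, they both belong to $\{h:h_1=+1\}$ with probability only about $\alpha/2$, which is too small to give a sharp bound. However, a few labels hardly affect the score. We will therefore use approximate twins, in which a few well-chosen labels are left unreversed.

For $0<\alpha<1$, define
$$\kappa=\max\bigl(1,\sqrt{\beta/\alpha}\bigr),\qquad q(x)=\Phi\bigl(\kappa\,\Phi^{-1}(x)\bigr),\qquad Q(\mu)=\int_0^\mu q(x)\,dx .$$
For $\alpha\ge\frac12$, we have $Q(\mu)=\mu^2/2$.

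**Lemma 1** *Let $p=p_N\to\alpha\in(0,1)$. For every set $H$ of density $\mu$, there is a random triple $(R,h,h')$, consisting of a subset of $U$ and two concepts, with the following properties.*

*(a) The set $R$ contains each point independently with probability $p$. Each of $h$ and $h'$, taken separately, is uniform and independent of $R$.*

*(b) The two concepts agree on $R$. The set $B=\{i\notin R:h_i=h_i'\}$ satisfies $E|B|\le N^{1/4}$.*

*(c) $\Pr(h\in H\text{ and }h'\in H)\ge 2Q(\mu)-o(1)$.*

The proof uses the function $J$ of Mossel and Neeman (2015). It follows the coordinate-by-coordinate argument with which De, Mossel, and Neeman (2013) reproved Borell's (1985) inequality and the Majority Is Stablest theorem of Mossel, O'Donnell, and Oleszkiewicz (2010). That theorem requires every coordinate to have small influence. Here $H$ is arbitrary, and we compensate by changing the coupling whenever an influential coordinate is reached.

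**Proof:**

Put $\rho=2p-1$. The function $Q$ depends continuously on $\alpha$, uniformly in $\mu$. It therefore suffices to prove (c) with $Q$ defined from $p$ in place of $\alpha$.

Suppose first that $p\ge\frac12$. Draw $R$ and $h$ independently, and obtain $h'$ by reversing all labels outside $R$. Then (a) holds and $B$ is empty. If $f$ is the indicator of $H$, then
$$\Pr(h,h'\in H)=\sum_I\rho^{|I|}f_I^2\ge f_\emptyset^2=\mu^2=2Q(\mu).$$

Now suppose that $p<\frac12$, so that $\rho<0$. We generate the triple one point at a time. Let $x_i$ be the proportion of concepts beginning with $h_1,\dots,h_i$ that belong to $H$. Define $y_i$ in the same way from $h'$. Then $x_0=y_0=\mu$ and
$$x_i=x_{i-1}+d_ih_i,\qquad y_i=y_{i-1}+d_i'h_i',$$
where $d_i$ is determined by $h_1,\dots,h_{i-1}$ and $d_i'$ by $h'_1,\dots,h'_{i-1}$. Set $\tau=N^{-1/8}$. Call step $i$ *ordinary* if $|d_i|\le\tau$ and $|d_i'|\le\tau$, and *exceptional* otherwise.

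At step $i$, draw a fair sign $h_i$, and independently place $i$ in $R$ with probability $p$. Set $h_i'=\sigma_ih_i$, with the sign $\sigma_i$ chosen as follows.

- If $i\in R$, then $\sigma_i=+1$.
- If $i\notin R$ and the step is ordinary, then $\sigma_i=-1$.
- If $i\notin R$ and the step is exceptional, then a fresh coin sets $\sigma_i=-1$ with probability $\frac1{2(1-p)}$, and $\sigma_i=+1$ otherwise.

Given the past, $h_i$ is independent of the pair consisting of $\sigma_i$ and the event $i\in R$. Hence $h_i'$ is also a fair sign independent of that event. This proves (a). Given the past, $E[h_ih_i']=\rho$ at an ordinary step, while $h_i$ and $h_i'$ are independent at an exceptional step.

The sequences $x_i$ and $y_i$ are martingales ending in $\{0,1\}$, so
$$\sum_iE\,d_i^2=\sum_iE\,d_i'^2=\mu(1-\mu)\le\tfrac14 .\tag{5}$$
The expected number of exceptional steps is therefore at most $1/(2\tau^2)$. Only exceptional steps contribute to $B$, which proves (b).

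For (c), let $(X,Y)$ be standard normal variables with correlation $\rho$ and joint density $\varphi_\rho$. On $[0,1]^2$, define
$$J(x,y)=\Pr\bigl(X\le\Phi^{-1}(x),\;Y\le\Phi^{-1}(y)\bigr).$$
Write $u=\Phi^{-1}(x)$ and $v=\Phi^{-1}(y)$. In the interior of the square,
$$J_x=\Phi\!\left(\frac{v-\rho u}{\sqrt{1-\rho^2}}\right),\qquad J_{xx}=\frac{-\rho\,\varphi_\rho(u,v)}{\varphi(u)^2},\qquad J_{xy}=\frac{\varphi_\rho(u,v)}{\varphi(u)\varphi(v)},$$
with symmetric formulas for $J_y$ and $J_{yy}$. Thus $J$ is convex and 1-Lipschitz in each variable separately. Moreover, for all real $d,d'$,
$$J_{xx}d^2+2\rho J_{xy}dd'+J_{yy}d'^2=-\rho\,\varphi_\rho(u,v)\left(\frac d{\varphi(u)}-\frac{d'}{\varphi(v)}\right)^2\ge0 .\tag{6}$$
The derivative of $J(x,x)$ is $2\Phi\bigl(u\sqrt{(1-p)/p}\bigr)=2q(x)$. Hence
$$J(\mu,\mu)=2Q(\mu).\tag{7}$$

To avoid the boundary of the square, fix $0<\eta<\frac12$ and put
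$$K(x,y)=J\bigl(\eta+(1-2\eta)x,\;\eta+(1-2\eta)y\bigr).$$
Then $|K-J|\le2\eta$. The function $K$ is separately convex, and the quadratic form in (6) remains nonnegative with $K$ in place of $J$. Its third derivatives are bounded on $[0,1]^2$, uniformly for large $N$, because $\rho$ stays in a compact subset of $(-1,0]$.

At an exceptional step, the two increments are independent and have mean zero. By separate convexity, $K(x_i,y_i)$ does not decrease in conditional expectation.

At an ordinary step, apply Taylor's theorem. The linear terms have conditional mean zero, and the quadratic terms have nonnegative conditional mean by (6). The conditional expected decrease is therefore at most
$$M\bigl(|d_i|^3+|d_i'|^3\bigr)\le M\tau\bigl(d_i^2+d_i'^2\bigr),$$
where $M$ depends only on $\eta$ and $\alpha$.

Summing over the steps and using (5) gives $E\,K(x_N,y_N)\ge K(\mu,\mu)-M\tau/2$. Since $J(x,y)=xy$ on $\{0,1\}^2$, we conclude that
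$$\Pr(h,h'\in H)=E\,J(x_N,y_N)\ge2Q(\mu)-4\eta-M\tau/2 .$$
Let $n\to\infty$ and then $\eta\to0$. $\square$

We can now prove the main result.

**Theorem 1** *Let $0<\alpha<1$. For every algorithm $A$ and every set $H$ of concepts of density $\mu$,*
$$L_A(H)\ge Q(\mu)-o(1).$$
*If $\alpha\le\frac12$, then ROTE attains this bound for every $\mu$, with $H$ the set of $\mu2^N$ concepts having the fewest positive examples.*

**Proof:**

Apply Lemma 1 with $p=m/N+N^{-1/4}$. If $|R|\ge m$, let $S$ be a uniformly random $m$-element subset of $R$. Otherwise let it be a uniformly random $m$-element subset of $U$. By symmetry, $S$ is uniform. By (a), each of $h$ and $h'$ is independent of $(R,S)$. Chebyshev's inequality for $|R|$ gives
$$\Pr(S\subseteq R)=1-o(1),\qquad E|R\setminus S|=o(N).$$

Run $A$ on both concepts with training set $S$, using the same coin flips. Let $Z$ and $Z'$ be the scores, and let $\hat h$ be the guess for $h$. When $S\subseteq R$, the two guesses coincide, and so
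$$Z+Z'\le\Delta,\qquad\text{where}\quad\Delta=2\,\Bigl|\sum_{i\in R\setminus S}h_i\hat h_i\Bigr|+2|B| .$$
Given $R$, $S$, the labels of $h$ on $S$, and the algorithm's coins, the terms of this sum are independent fair signs. Therefore
$$E\Delta\le2\sqrt{E|R\setminus S|}+2N^{1/4}=o(\sqrt N).$$

If $S\subseteq R$ and both runs win, then $0<Z<\Delta$. Thus for every fixed $\theta>0$, the probability that both win is at most
$$\Pr(S\not\subseteq R)+\Pr(\Delta>\theta\sqrt N)+\Pr(0<Z\le\theta\sqrt N)=\Phi(\theta/\sqrt\beta)-\tfrac12+o(1).$$
Since $\theta$ is arbitrary, both runs win with probability $o(1)$. It follows that
$$\Pr(h,h'\in H)\le\Pr(h\in H,\,Z\le0)+\Pr(h'\in H,\,Z'\le0)+o(1)=2L_A(H)+o(1).$$
Part (c) of the lemma now gives the bound.

If $\alpha\le\frac12$, then (2) says that $\ell_{\rm ROTE}(h)=q(\Phi(g))+o(1)$ for bounded $g$. Over all concepts, $\Phi(g)$ is asymptotically uniform on $[0,1]$. Summing over the concepts with the smallest $g$ gives $Q(\mu)+o(1)$. $\square$

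The optimality of ROTE ends exactly at $\alpha=\frac12$. For larger $\alpha$ and small $\mu$, equation (2) shows that its average loss probability on its best set of density $\mu$ is $\mu^{\beta/\alpha+o(1)}$. By (4), HEDGE has loss probability $O(\mu)$ on a set of that density, which is much smaller.

Theorem 1 determines the number of FAC-learnable concepts up to a factor independent of $\delta$.

**Theorem 2** *Let $0<\delta<\frac12$. If $0<\alpha\le\frac12$, then*
$$r(\alpha,\delta)-o(1)\le F^*(\delta)\le2\,r(\alpha,\delta)+o(1).$$
*If $\frac12\le\alpha<1$, then*
$$2\sqrt{\alpha\beta}\;\delta-o(1)\le F^*(\delta)\le2\delta+o(1).$$

**Proof:**

The lower bounds are (3) and (4). For the upper bounds, apply Theorem 1 to the set of concepts learned by an optimal algorithm. Every limit point $\mu>0$ of $F^*(\delta)$ satisfies $Q(\mu)\le\delta\mu$.

The derivative
$$q'(x)=\kappa\exp\bigl(-\tfrac12(\kappa^2-1)\Phi^{-1}(x)^2\bigr)$$
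is a nonincreasing function of $|x-\frac12|$. Since $\mu/2\le\frac12$, we have $q'(\frac\mu2+s)\ge q'(\frac\mu2-s)$ for $0\le s<\frac\mu2$. Integrating once gives $q(\frac\mu2+s)+q(\frac\mu2-s)\ge2q(\frac\mu2)$. Integrating again gives $Q(\mu)\ge\mu\,q(\frac\mu2)$.

Hence $\mu\le2q^{-1}(\delta)$. Finally, $q^{-1}(\delta)$ equals $r(\alpha,\delta)$ for $\alpha\le\frac12$ and equals $\delta$ for $\alpha\ge\frac12$. $\square$

For no $\alpha\in(0,1)$ can the constant 2 in these upper bounds be lowered for all $\delta$. As $\delta$ rises to $\frac12$, the quantity $q^{-1}(\delta)$ tends to $\frac12$, while the middle expression in (4) tends to 1.

Exact twins also improve the bound in Dietterich's own case, $N=8$, $m=4$, and $\delta=\frac1{10}$. If $f$ is the indicator of the learned set, a random concept and its twin both lie in that set with probability $\sum_I\lambda_{|I|}f_I^2$, where $\lambda_{|I|}=E(-1)^{|I\setminus S|}$. For $|I|=0,\dots,8$, these numbers are $1,0,-\frac17,0,\frac3{35},0,-\frac17,0,1$. Thus $\mu^2-\frac17(\mu-\mu^2)\le2\delta\mu$, and $\mu\le\frac3{10}$. At most 76 concepts can be learned, compared with the 88 allowed by counting.

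Theorem 1 has two further exact consequences. The first says that ROTE is optimal under every convex measure of how concentrated an algorithm's successes are.

**Corollary 1** *Let $0<\alpha\le\frac12$, and let $\psi$ be continuous and convex on $[0,1]$. For every algorithm $A$,*
$$2^{-N}\sum_h\psi(\ell_A(h))\le2^{-N}\sum_h\psi(\ell_{\rm ROTE}(h))+o(1).$$

**Proof:**

The average on the right tends to $\int_0^1\psi(q(x))\,dx$. For affine $\psi$ the two averages have the same limit, because every algorithm has mean loss probability $\frac12+o(1)$.

For $\psi(x)=\max(c-x,0)$, take $H=\{h:\ell_A(h)<c\}$, and let $\mu$ be its density. The left side is
$$c\mu-L_A(H)\le\int_0^\mu(c-q(x))\,dx+o(1)\le\int_0^1\psi(q(x))\,dx+o(1).$$
Every continuous convex function is a uniform limit of nonnegative combinations of these two kinds of function. $\square$

The second identifies the most useful single fact that one can be told about a concept.

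**Corollary 2** *Let $0<\alpha\le\frac12$, and let $h$ be uniformly random. Suppose an algorithm receives, besides its sample, one bit that is an arbitrary function of $h$. Then it loses with probability at least*
$$\frac1\pi\arcsin\sqrt\alpha-o(1).$$
*This is attained by revealing the majority label of $h$ and using it as the default.*

**Proof:**

The bit divides the concepts into sets of densities $\mu$ and $1-\mu$, and selects an algorithm for each. By Theorem 1 and the convexity of $Q$, the loss probability is at least $2Q(\frac12)-o(1)$. By (7) and the formula for normal quadrant probabilities,
$$2Q(\tfrac12)=\frac14+\frac{\arcsin(2\alpha-1)}{2\pi}=\frac1\pi\arcsin\sqrt\alpha .$$
By Theorem 1, ROTE attains $Q(\frac12)$ on the mostly negative concepts. Its mirror image does the same on the mostly positive ones. $\square$

## SMALL SAMPLES

A sample of size polynomial in $n$ has $\alpha=0$. In this case we can find the exact limiting fraction of learnable concepts, even when a margin over chance is required. We use the theorem of Kleitman (1966): if $s$ is an integer with $2s<N$, then a set of concepts with all pairwise Hamming distances at most $2s$ has at most $\sum_{i\le s}\binom Ni$ members.

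**Theorem 3** *Let $m/N\to0$, and fix $t\ge0$ and $0<\delta<\frac12$. The largest fraction of concepts on which an algorithm achieves $Z>t\sqrt N$ with probability at least $1-\delta$ tends to $\Phi(-t)$. ROTE attains this limit. In particular, $F^*(\delta)\to\frac12$.*

The counting bound here is $\Phi(-t)/(1-\delta)$, so the theorem removes its factor $1/(1-\delta)$ entirely.

**Proof:**

For ROTE, $Z/\sqrt N=a-g$. Given $h$, the variable $a$ has mean $gm/N$ and variance at most $m/N$. Hence, for large $n$, ROTE meets the requirement whenever $g$ lies in a fixed compact subset of $(-\infty,-t)$. This gives the lower bound.

For the upper bound, fix $S$ and the algorithm's coins, and let $W(h)$ be the indicator of $Z>t\sqrt N$. Let a bar denote averaging over all $2^m$ relabelings of $S$. Put $f=EW$ and $f^0=E\overline W$, with expectations over $S$ and the coins. Thus $f(h)$ is the probability of success on $h$, and $f^0(h)$ is that probability when the training labels are replaced by coin flips. We claim that
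$$\|f-f^0\|=o(1).\tag{8}$$

Fix $0<\eta<1$. Polynomials are dense in $L^2$ of the normal distribution, so some polynomial $P$, of degree $k$ say, is at distance less than $\eta$ from the indicator of $(t,\infty)$. For uniform $h$, the distribution of $Z/\sqrt N$ does not depend on the algorithm, its coins, or $S$. It converges to the standard normal distribution, with every moment bounded. So for large $n$, the function $V=P(Z/\sqrt N)$ satisfies $\|V-W\|\le\eta$.

The map $V\mapsto V-\overline V$ is the orthogonal projection onto the Fourier terms with $I\cap S\ne\emptyset$. Thus $D=V-\overline V$ satisfies
$$\|D\|\le2,\qquad\|D-(W-\overline W)\|\le\eta .$$
Once the labels on $S$ are fixed, $V$ has degree at most $k$ in the other labels. Hence $D_I=0$ unless $|I\cap S|\ge1$ and $|I\setminus S|\le k$. These conditions imply $|I\cap S|\ge|I|/(k+1)$. For a fixed nonempty $I$, Markov's inequality bounds the probability of this by $(k+1)m/N$. By the Cauchy–Schwarz inequality,
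$$\|ED\|^2=\sum_I(ED_I)^2\le\frac{(k+1)m}N\sum_IE\,D_I^2\le\frac{4(k+1)m}N=o(1).$$
Therefore $\|f-f^0\|\le\eta+o(1)$, which proves (8).

Since $1-\delta>\frac12$, all but $o(2^N)$ of the concepts with $f(h)\ge1-\delta$ belong to $H_0=\{h:f^0(h)>\frac12\}$. The random experiment defining $f^0$ is the same for every concept. Any two members of $H_0$ therefore succeed together on some outcome, with a common training set and a common guess. Each differs from that guess on fewer than $\frac12(N-m-t\sqrt N)$ unseen examples. Their distance is consequently less than $N-t\sqrt N$.

If $t=0$, then $H_0$ never contains both $h$ and $-h$, so its density is at most $\frac12$. If $t>0$, apply Kleitman's theorem with $s=\lceil\frac12(N-t\sqrt N)\rceil$. By the central limit theorem, the density of $H_0$ is at most $\Phi(-t)+o(1)$. $\square$

## IMPLICATIONS

First, confidence has a cost that counting does not reveal. As $\delta$ tends to zero, the counting bound tends to one half. When a positive fraction of the examples is seen, the true fraction of learnable concepts tends to zero as a power of $\delta$. Every algorithm has the same number of wins, but twins prevent it from placing them where it likes.

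Second, when at most half of the examples are seen, no search for patterns improves on a default label by the measure of Theorem 1. Decision trees, networks, and constructed features can change *which* concepts are handled reliably. Asymptotically, they cannot give a set of the same density a lower failure rate. The case for such methods must rest on the concepts they favor and on the margins they achieve.

Third, there are two points at which sample size changes the answer. If the sample is a vanishing part of the domain, no fixed confidence above one half can be achieved on more than half of the concepts. If it is any positive fraction, (4) shows that some fixed confidence above one half can be achieved on 99 percent of them. Once it exceeds half of the domain, betting against the sample is more reliable on its best concepts than ignoring the sample. (The decline along the first row of Table 1 does not mean that examples are harmful. The permitted error shrinks as the sample grows, and the test set varies more from one sample to the next.)

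Two problems remain open. For $0<\alpha\le\frac12$, Theorem 1 is exact for the average loss over a set of concepts, but Theorem 2 leaves a factor of at most 2 when every concept must meet the confidence requirement separately. For $\alpha>\frac12$, we know the order of $F^*(\delta)$ but not the most reliable algorithm.
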